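# Assemblies of Neurons Learn from Their Mistakes and Go Beyond Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the assembly model of the brain, neurons are randomly connected, the most excited neurons of each area fire, and a synapse is strengthened whenever it takes part in a firing. The model is known to learn classes that are well separated. Its plasticity, however, reinforces wrong responses as readily as right ones, which seems to rule out learning from mistakes. We prove that error correction arises from timing alone. An area that has learned to alternate between two assemblies, and is then shown examples in a fixed rhythm, carries out the Perceptron rule, although no synapse is ever weakened and no error signal is computed. A single area therefore learns every linear threshold function with margin $\gamma$, on any sequence of examples, with the optimal $O(1/\gamma^2)$ expected mistakes. Adding one random area gives the power of polynomial kernels, with no separation assumption. A hierarchy of areas is stronger than any kernel. From $O(d)$ examples in dimension $d$, it learns generic merged-staircase functions, the sparse functions that gradient descent on mean-field two-layer networks learns at this rate. On the same tasks, kernel methods can require an arbitrarily large power of $d$. All networks have polynomial size, although the exponents are large.

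## 1. Introduction

Most successful learning algorithms compare their output with the truth and move to reduce the difference. Hebbian plasticity makes no such comparison: it strengthens whichever connections have just been used. Theories of learning in the brain therefore usually add something to it, such as error neurons, a reward signal, or a phase in which plasticity changes sign.

The Assembly Calculus of Papadimitriou et al. (2020) is a good setting in which to ask whether these additions are needed, since it is built from random connectivity, inhibition and Hebbian plasticity. Dabagia, Papadimitriou and Vempala (2022) showed that it can learn. When several stimuli from one class are presented in succession, an assembly forms for that class, and later stimuli from the class recall it. Their guarantees cover clustered distributions, as well as linear thresholds with nonnegative weights under two particular product distributions. In both cases, the average stimulus of each class suffices for classification.

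Their paper ends by asking whether assemblies can learn general linear thresholds and other concept classes, what a kernel would be in this setting, and whether a hierarchy of areas can learn harder tasks. It also raises the possibility that richer plasticity rules are needed. These questions lead to a common one: *can a network that only reinforces what it does learn to stop doing the wrong thing?*

We show that it can, with the plasticity rule unchanged. Presenting two stimuli alternately teaches an area to oscillate between two assemblies. The area's first response to an example is then followed by the opposite response, and repeating the example at the right moments strengthens that opposite response. When the label finally arrives, the increments cancel if the first response was correct and add up if it was not. The timing is the same for every example and never depends on what the network does.

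This mechanism gives answers to all three questions. One area learns arbitrary large-margin linear thresholds, and two areas form a kernel machine. A hierarchy discovers its own features, and learns functions that no kernel method of comparable size can learn.

## 2. A mathematical model of the brain

We work in the model of Papadimitriou et al. (2020). Neurons are grouped into *areas*, and some ordered pairs of areas are joined by *fibers*. Within an area or along a fiber, each possible synapse is present independently with probability $p\le 1/2$, and has initial weight 1. The environment decides which *sensory* neurons fire.

Time is discrete. At each step, an area is either *inhibited* and silent, or it fires its *cap*. The cap consists of a fixed number of neurons, those with the largest total synaptic weight from the neurons that fired on the previous step. Ties are broken at random.

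If $j$ fires and then $i$ fires on the next step, the weight from $j$ to $i$ is multiplied by $\lambda=1+\beta$. This rule applies to all synapses at all times. We allow areas to have different sizes. We do not invoke homeostasis, the slow process that keeps weights bounded, because under the conditions below no weight exceeds an absolute constant.

**Units.** A *unit* has a *decision area* and a *holding area*, each with $n$ neurons and even cap size $k$, and a fiber from the first to the second. It also has four sensory populations of $k$ neurons each. The *names* $N^+,N^-$ stand for the two labels and project to both areas. The populations $Q^+,Q^-$ project to the decision area.

The decision area receives examples from one further input, its *source*, of which at most $K$ neurons fire at a time. We use two architectures.

- A **single area** is a unit without its holding area. Its source is the sensory area, an example is any set of at most $k$ sensory neurons, and $K=k$.
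- A **network** has $L$ levels, each containing units and *mixing areas*. The source of a unit is a mixing area of its own level. A mixing area has cap size $K$ and $\kappa K$ neurons, where $\kappa=2^{12D}$ for an integer $D\ge1$. It receives fibers from sensory neurons and from holding areas of lower levels. We assume that whenever it is read, the same number $m$ of these presynaptic neurons have just fired.

**Priming.** Before seeing any data, each unit receives five lessons that do not depend on the task. Each lesson starts from rest and is given for both signs $s=\pm$. It is repeated $\lceil\log_\lambda v\rceil$ times, which brings the indicated weight just up to $v$.

| Lesson | Stimuli | Areas that respond | Connection | $v$ |
|---|---|---|---|---|
| 1 | $N^s$ | both | $N^s\to A^s,H^s$ | 20 |
| 2 | $N^s\cup Q^s$ | decision | $Q^s\to A^s$ | 4 |
| 3 | $N^s$, then $N^{-s}$ | decision, twice | $A^s\to A^{-s}$ | 10 |
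| 4 | $N^s$, twice | decision, then holding | $A^s\to H^s$ | 4 |
| 5 | $N^s$, twice | holding, twice | $H^s\to H^s$ | 10 |

The assemblies $A^s$ and $H^s$ are defined as the first responses of the decision and holding areas to $N^s$. Let $W\in[4,5)$ be the weight produced by lesson 2.

**The learning mechanism.** A *prompt* is a nearly even mixture of $Q^+$ and $Q^-$. To form one, draw $U$ uniformly from $[-1,1]$, and take the first $k/2+J$ neurons of $Q^+$ and the first $k/2-J$ neurons of $Q^-$, where
$$J=\lfloor J_0U\rfloor,\qquad J_0=\frac{\beta K}{2\eta(W-1)}.$$
Here $\eta\in[1/T,1]$ acts as a learning rate, and $T$ is the number of examples. Each unit gets an independent prompt for each example.

Each example is presented in one *trial*. Let $X$ be the set that fires in the source, and $y\in\{\pm1\}$ the label. The first two rows below are imposed, as are the rests. We will prove that the last row is the response.

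| Step | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| Source | $X$ | | | $X$ | | $X$ | | $X$ | |
| Other input | prompt | prompt | | | | | | $N^y$ | |
| Decision area | rest | $A^{\hat y}$ | $A^{-\hat y}$ | $A^{\hat y}$ | $A^{-\hat y}$ | $A^{\hat y}$ | $A^{-\hat y}$ | rest | $A^y$ |

The unit's *guess* $\hat y$ is $+1$ if the cap at step 2 meets $A^+$ at least as much as $A^-$, and $-1$ otherwise. Its *mean guess* $\pi\in[-1,1]$ is the average of $\hat y$ over the current prompt, with everything else fixed.

> **Algorithm 1: One trial in a network.** Areas are inhibited unless stated otherwise.
>
> 1. Turn on the example in the sensory neurons, one step in advance, and keep it on.
> 2. For $\ell=1,\dots,L$, run steps 1–7 on level $\ell$. Disinhibit its mixing areas at steps 1, 4 and 6, and its decision areas at steps 2–7. Disinhibit its holding areas from step 3 until level $L$ has finished.
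> 3. Run steps 8 and 9 on all levels at once. First the mixing areas and the names fire, and then the decision areas.

**Parameters.** Suppose that there are $q$ units, and that every mixing area is the source of at least one. Let $\delta\in(0,1)$, and let $\Lambda\ge C_0qLT/\delta$ for a large absolute constant $C_0$. We assume
$$k\le K,\qquad \beta\le\Lambda^{-3},\qquad \beta K\le k/\Lambda,\qquad \beta^2Kp\ge\Lambda^2\ln(n\Lambda),\qquad n\ge\Lambda k^2. \tag{1}$$
If there are mixing areas, we also assume
$$\Lambda\ge\max(1/p,\kappa),\qquad kp\ge\Lambda^9,\qquad \beta\sqrt k\le\Lambda^{-6},\qquad k\le m\le\Lambda k. \tag{2}$$
Polynomial values satisfy these conditions. A single area can use $\beta=\Lambda^{-3}$ and $kp$ of order $\Lambda^8\ln(n\Lambda)$. A network can use $\beta=\Lambda^{-17}$, $k=\Lambda^{22}$, $K=\Lambda^{38}$ and $n=\Lambda^{45}$. We have not optimized the exponents.

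### Related work

The closest work is that of Dabagia et al. (2022). Its supervision is milder than ours, since it needs only that examples of a class arrive together, whereas we present each label as a stimulus. Rangamani and Gandhi (2020) study supervised learning in a variant of the model with one area per label.

Dabagia, Papadimitriou and Vempala (2024) show that assemblies memorize sequences, and our lesson 3 is a two-element instance of their idea. They also simulate Turing machines, and hence in principle any learner. That simulation uses a loaded transition table and interneurons wired to gate areas according to the ongoing activity. Our mechanism uses neither. Dabagia, Mitropolsky, Papadimitriou and Vempala (2024) use noise and a modified plasticity rule to learn conditional probabilities between assemblies. Our Theorem 3 learns conditional probabilities for high-dimensional stimuli with the original rule.

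Writing an error as the difference between a taught response and a free response is the idea behind contrastive Hebbian learning (Ackley et al., 1985; Xie and Seung, 2003). There the free phase requires anti-Hebbian plasticity, which the oscillation makes unnecessary here. Representing a signed weight by two positive ones is familiar from balanced Winnow (Littlestone, 1989). Our analysis of the resulting update follows Novikoff (1962) and Cesa-Bianchi et al. (1996).

Random expansion before a trained readout goes back to Marr (1969); see also Rahimi and Recht (2007), Papadimitriou and Vempala (2019), and Dasgupta and Tosh (2020). Our kernel lemma is a discrete counterpart of the Hermite expansions of Daniely et al. (2016).

Feeding trained predictors to later ones appears in Fahlman and Lebiere (1990) and, with each predictor seeing only some inputs, in Kearns et al. (2025). Hierarchies of labeled concepts are studied by Rivest and Sloan (1994), Lynch and Mallmann-Trenn (2021), and Daniely (2026). Monotonicity and generic biases are known to make sparse functions easy to learn (Mossel et al., 2004; Kalai et al., 2009). Our contribution is to obtain such learning from potentiation and inhibition on random graphs.

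## 3. Results

We assume (1) throughout, and (2) where it applies. Examples and labels are arbitrary unless stated otherwise, but are independent of the graph and the prompts. For a given unit, let $X_t$ be the set that first fires in its source on trial $t$, and put $\phi_t=\mathbf 1_{X_t}/\sqrt K$, so that $\|\phi_t\|\le1$.

The first theorem identifies what the rhythm computes.

**Theorem 1 (Error Correction).** *With probability at least $1-\delta$, on each of the $T$ trials, every decision area responds as in the table and every holding area fires $H^{\hat y_t}$ while disinhibited. Moreover, the guesses of every unit satisfy*
$$\hat y_t=\operatorname{sign}(\eta\,w_t\cdot\phi_t+U_t),\qquad w_{t+1}=w_t+(y_t-\hat y_t)\phi_t,\qquad w_1=0. \tag{3}$$

The reason can be read off the table. The synapses from $X$ are strengthened once toward $A^{\hat y}$, twice toward $A^{-\hat y}$, and once toward $A^y$. The net gain of $A^+$ over $A^-$ is $\hat y-2\hat y+y=y-\hat y$.

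The second theorem concerns linear thresholds. It places no condition on the signs of the weights or on the distribution of examples.

**Theorem 2 (Linear Thresholds).** *For a single area with $\eta=1$, and every vector $u$, the expected number of wrong guesses is at most*
$$3\|u\|^2+3\sum_{t=1}^T(1-y_t\,u\cdot\phi_t)_++\delta T.$$
*In particular, if some unit vector separates the examples with margin $\gamma$, it is at most $3/\gamma^2+\delta T$.*

With $\delta=1/T$ this is optimal up to a constant factor, as $\lfloor1/\gamma^2\rfloor$ disjoint stimuli with random labels show.

**Remark 1.** Class averages cannot give such a result. Take six disjoint populations $a,\dots,f$ of $k/2$ neurons each. Let $ab$ and $ce$ be positive, with probabilities $0.4$ and $0.1$. Let $cd$ and $af$ be negative, with probabilities $0.4$ and $0.1$. The difference of the class means scores $af$ above $ce$, so every threshold on it errs at least 10% of the time. Yet $b+e-d-f$ separates the classes with margin $1/\sqrt8$, so the area makes at most $24+\delta T$ mistakes in expectation.

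**Remark 2.** A single area does not need small plasticity if its stimuli are noisy. Replace each neuron of the sensory area and of $Q^\pm$ by $\rho$ copies, and whenever it should fire, let one random copy fire instead. Theorems 1 and 2 then hold for a single area with any $\beta\le0.1$, and with $\rho$, $k$ and $n$ polynomial. In this variant, the recurrent and name weights are no longer bounded. The appendix gives the proof.

Next we identify the kernel of a mixing area. Let $z$ be the indicator vector of its $m$ active presynaptic neurons. For a polynomial written with tensors $V_a$, define
$$P(z)=\sum_{a=0}^D\big\langle V_a,(z/\sqrt m)^{\otimes a}\big\rangle,\qquad \|P\|=\sum_{a=0}^D\|V_a\|_2.$$
This is the usual complexity measure for polynomial kernels, and it is submultiplicative.

**Theorem 3 (Kernel Learning).** *Consider one mixing area and one unit, with stimuli $z_t$ of $m=k$ neurons. Let $P$ be any polynomial of degree at most $D$.*

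*(a) If $\eta=1$, the expected number of wrong guesses is at most*
$$3\kappa\|P\|^2+3\sum_t(1-y_tP(z_t))_++1+\delta T.$$

*(b) For every $\eta$, the mean guesses satisfy*
$$\mathbb E\sum_t(y_t-\pi_t)^2\le\sum_t(y_t-P(z_t))^2+\frac{2\kappa\|P\|^2}{\eta}+(5\eta+8\delta)T.$$

Part (b) needs no separation at all. For i.i.d. examples, it says that $\pi_t$ approximates $\mathbb E[y\mid z]$ nearly as well as any polynomial of degree $D$ and moderate norm. When such a polynomial is accurate, each assembly fires with approximately the conditional probability of its label.

We now turn to depth. A *concept hierarchy* on $x\in\{\pm1\}^d$ is a list of $c$ concepts, each a Boolean function of at most $r$ input bits and earlier concepts. The depth of a concept is its depth in the resulting circuit. After each guess the learner is told the values of all concepts, but it is not told how they depend on each other.

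**Theorem 4 (Concept Hierarchies).** *There is a network of $L$ levels, with one unit per concept on each level, such that the following holds for every hierarchy of fan-in $r$ and depth at most $L$. On any sequence of inputs, the expected number of wrong guesses of each top-level unit is at most*
$$(6r)^L\big(2^{17}(d+c)\big)^r+\delta T.$$

The bound is polynomial for constant fan-in and logarithmic depth.

The last theorem removes the intermediate labels. All units receive the same label, and the network must find its own features.

Fix a product distribution $\mathcal D$ with full support on $\{\pm1\}^r$. Call $f:\{\pm1\}^r\to[-1,1]$ *revealing* if its variables can be ordered so that, for every $\ell$ and every $a\in\{\pm1\}^{\ell-1}$, the restrictions $f(a,+1,\cdot)$ and $f(a,-1,\cdot)$ either are identical or have different means.

A function is a *merged staircase* if its monomials can be listed so that each contains at most one variable absent from the earlier ones. Abbe, Boix-Adserà and Misiakiewicz (2022) proved that this property is necessary, and for generic coefficients sufficient, for stochastic gradient descent on a mean-field two-layer network to learn a sparse function from $O(d)$ uniform examples.

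**Theorem 5 (Feature Learning).** *Let $f$ be revealing under $\mathcal D$. Suppose that examples $x\in\{\pm1\}^d$ are i.i.d. with independent coordinates, that an unknown tuple $x_S$ of $r$ coordinates has law $\mathcal D$, and that $\mathbb E[y\mid x]=f(x_S)$.*

*(a) There is a constant $C=C(f,\mathcal D)$ such that, for every $\varepsilon\in(0,1)$, a randomly wired network achieves*
$$\frac1T\sum_{t=1}^T\mathbb E\big(\pi_t-f(x_{t,S})\big)^2\le\varepsilon\qquad\text{with}\qquad T\le\frac{C\,(d+\ln(1/\varepsilon))}{\varepsilon^2},$$
*where $\pi_t$ is the mean guess of its top unit. The network depends on the target only through $r$ and $C$. It has $(Cd/\varepsilon p)^{O(1)}$ neurons, with an absolute exponent.*

*(b) The following are revealing:*

- *merged staircases under the uniform distribution, for almost every choice of coefficients;*
- *all monotone functions, under every $\mathcal D$;*
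- *all functions, under almost every $\mathcal D$.*

*(c) The function $f=(x_1+x_1x_2+\dots+x_1\cdots x_r)/r$ is revealing under the uniform distribution. Any kernel method with at most $\frac12\binom dr$ examples, or linear method with that many fixed features, has mean squared error at least $1/(2r^2)$ on it, on average over $S$.*

Since $r$ is arbitrary, no polynomial number of examples or features allows kernel methods to match the hierarchy.

**Proof overview.** The proofs are in the appendix. The main difficulty is that the caps, the weights and the random graph all depend on one another. We handle this with an *ideal run*, in which the units are forced to follow (3). That run is independent of the synapses that carry examples to the decision areas, so concentration bounds apply to it. They show that every forced cap is the one that would have fired anyway, unless the two assemblies are nearly tied. The noise in the prompt makes near ties unlikely.

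For mixing areas, we expand the event that a neuron fires in the Fourier basis of its own synapses. When the cap is sparse, all low-degree coefficients are positive, which lets us represent any low-degree polynomial.

For feature learning, each level sees a random block of the inputs together with the guesses made below it. The average guess of a level approaches a conditional expectation of the label, and serves as a feature for the levels above.

## 4. Discussion

Hebbian potentiation and inhibition are enough for error-driven learning. The subtraction that such learning requires can be carried out by an oscillation between assemblies, and the oscillation can itself be learned. One rhythm then supports linear classification, kernel learning and feature learning, and nothing is propagated backward through the hierarchy.

These are statements about what the model can do at polynomial cost, and they do not establish that the mechanism works at cortical scale. Our proof makes every neuron of every assembly behave correctly on every trial, which contributes to the large exponents. An analysis that tolerates caps mixing the two assemblies might reach realistic sizes, and might remove the need for noisy prompts.

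The parameters also depend on the number of trials. Over a much longer life, frequently active inputs would come to dominate both assemblies. Can some form of homeostasis prevent this while preserving what has been learned? And can the names be dispensed with, so that the order of the examples is the only supervision?

## Appendix: Proofs

Constants in $O(\cdot)$ are absolute and do not depend on $C_0$.

### Preliminaries

A trial takes $7L+3$ steps, so all the trials together take $\tau\le10LT\le10\Lambda/C_0$ steps. After priming, any weight therefore grows by a factor of at most
$$\lambda^\tau\le1+2\beta\tau\le1+2\Lambda^{-2}. \tag{4}$$

**The ideal run.** Keep the same graph, examples, prompts and tie-breaking, and the same sets $A^\pm,H^\pm$. If the two assemblies of some area intersect, replace them by arbitrary disjoint $k$-sets. Then modify the dynamics as follows.

- During priming, force the intended assemblies to fire.
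- During trials, define $\hat y_t$ by (3), and force the decision and holding areas to fire as in Theorem 1.
- Let each mixing area choose its first cap of a trial by the true dynamics, and force it to repeat that cap during the trial.

Plasticity acts as usual. Write $\operatorname{clip}$ for truncation to $[-1,1]$. In the ideal run, the mean guess is $\pi_t=\operatorname{clip}(\eta w_t\cdot\phi_t)$.

The following two lemmas concern the ideal run, conditioned on the sets $A^\pm,H^\pm$.

**Lemma 1.** *Fix a mixing area, and let $z_t$ be its input on trial $t$. For every polynomial $P$ of degree at most $D$, there is a vector $u$, determined by $P$ and the synapses into this area, such that*
$$\mathbb E\|u\|^2\le\kappa\|P\|^2\qquad\text{and}\qquad\mathbb E\,|u\cdot\phi_t-P(z_t)|\le\|P\|/T\quad\text{for all }t.$$

*Proof.* The vectors $z_t$ depend only on the examples and on lower levels. They are independent of the synapses into this area, and we condition on them. Let $M=\kappa K$, and let $\xi_i$ be the indicator vector of the synapses into neuron $i$ from outside the area. The area never fires on consecutive steps, so its recurrent synapses play no role.

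*The threshold.* Fix $z$ with $m$ ones, and identify it with its support. Then $B=\xi\cdot z$ is binomial, with variance $\sigma^2=mp(1-p)\ge\Lambda^9/2$. Let $\theta$ be the largest integer with $\Pr(B\ge\theta)\ge1/\kappa$.

By the Berry–Esseen theorem, the distribution function of $(B-mp)/\sigma$ is within $1/\sigma$ of the standard normal one. The normal tail at $3\sqrt D$ is at least $0.1D^{-1/2}e^{-4.5D}\ge2/\kappa$, and $\sigma\ge\kappa$. Hence
$$\theta-mp\ge3\sigma\sqrt D\ge2\sigma\sqrt D+D. \tag{5}$$
The same theorem shows that $B$ lies in any given interval of length $\omega$ with probability at most $(\omega+2)/\sigma$.

*Positivity of the coefficients.* Put $\chi_j=(\xi_j-p)/\sqrt{p(1-p)}$ and $\chi_I=\prod_{j\in I}\chi_j$. The functions $\chi_I$ are orthonormal. Define the Krawtchouk polynomials
$$\psi_a=\binom ma^{-1/2}\sum_{I\subseteq z,\ |I|=a}\chi_I.$$
Using $\chi_j^2=1+(1-2p)\chi_j/\sqrt{p(1-p)}$, we get
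$$(B-mp)\psi_a=\alpha_{a+1}\psi_{a+1}+a(1-2p)\psi_a+\alpha_a\psi_{a-1},$$
where $\alpha_a=\sqrt{a(m-a+1)p(1-p)}\le\sigma\sqrt a$, $\psi_0=1$ and $\psi_{-1}=0$.

Suppose that $B\ge\theta$, $a<D$ and $\psi_a\ge\psi_{a-1}\ge0$. Then (5) gives $\alpha_{a+1}\psi_{a+1}\ge\sigma\sqrt D\,\psi_a$, so $\psi_{a+1}\ge\psi_a$. By induction, $\psi_a\ge1$ for all $a\le D$ whenever $B\ge\theta$. By symmetry, for $I\subseteq z$ with $|I|=a\le D$,
$$b_a:=\mathbb E[\chi_I\mathbf 1_{B\ge\theta}]=\binom ma^{-1/2}\mathbb E[\psi_a\mathbf 1_{B\ge\theta}]\ge\frac1\kappa\binom ma^{-1/2}.$$
This number does not depend on $z$. If $I\not\subseteq z$, the expectation is zero.

*The representation.* Write $P(z)=\sum_Ic_I\prod_{j\in I}z_j$ in multilinear form. We claim that
$$\sum_Ic_I^2\binom m{|I|}\le\|P\|^2.$$
For a single term of degree $a$, the coefficient $c_I$ is $m^{-a/2}$ times a sum of $\Sigma(a,|I|)$ entries of $V_a$, where $\Sigma(a,i)$ counts the surjections from $a$ points onto $i$ points. The claim for this term follows from Cauchy–Schwarz and $\binom mi\Sigma(a,i)\le m^a$. The triangle inequality gives the general case.

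Let $g=\sum_Ic_I\chi_I/b_{|I|}$. Then
$$\mathbb E[g(\xi)\mathbf 1_{\xi\cdot z\ge\theta}]=P(z),\qquad\mathbb Eg^2\le\kappa^2\|P\|^2.$$
Set $u_i=\sqrt K\,g(\xi_i)/M$. This gives $\mathbb E\|u\|^2\le\kappa\|P\|^2$ and $u\cdot\phi_t=M^{-1}\sum_{i\in X_t}g(\xi_i)$.

*The cap versus the threshold.* Let $Y=\{i:\xi_i\cdot z_t\ge\theta\}$, and let $Y'$ be the set of neurons whose actual input is at least $\theta$. By (4), plasticity raises any input by at most $\omega=2\beta\tau m$. Hence $Y\subseteq Y'$ and $\mathbb E|Y'\setminus Y|\le M(\omega+2)/\sigma$.

One of $X_t$ and $Y'$ contains the other, so
$$|X_t\triangle Y|\le\big|K-|Y|\big|+2|Y'\setminus Y|.$$
By the choice of $\theta$, we have $|\Pr(B\ge\theta)-1/\kappa|\le\Pr(B=\theta)\le2/\sigma$. Also, (2) gives $\omega/\sigma\le3\tau\Lambda\beta\sqrt k\le30\Lambda^{-4}/C_0$. Therefore
$$\frac{\mathbb E|X_t\triangle Y|}M\le\frac{2\omega+6}\sigma+\frac1{\sqrt M}\le\frac1{4\Lambda^4}.$$

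The sum $M^{-1}\sum_{i\in Y}g(\xi_i)$ has mean $P(z_t)$ and variance at most $\mathbb Eg^2/M$. Applying Cauchy–Schwarz to the terms in $X_t\triangle Y$ now gives
$$\mathbb E|u\cdot\phi_t-P(z_t)|\le\kappa\|P\|\left(\frac1{\sqrt M}+\frac1{2\Lambda^2}\right)\le\frac{\|P\|}\Lambda\le\frac{\|P\|}T.\qquad\blacksquare$$

**Lemma 2.** *Consider a unit whose source is a mixing area with inputs $z_t$, and let $P$ have degree at most $D$.*

*(a) If $\eta=1$, the expected number of mistakes is at most $3\kappa\|P\|^2+1+3\,\mathbb E\sum_t(1-y_tP(z_t))_+$.*

*(b) For every $\eta$,*
$$\mathbb E\sum_t(y_t-\pi_t)^2\le\mathbb E\sum_t(y_t-P(z_t))^2+2\kappa\|P\|^2/\eta+5\eta T.$$

*(c) For a single area with $\eta=1$ and any $u$, the expected number of mistakes is at most $3\|u\|^2+3\sum_t(1-y_tu\cdot\phi_t)_+$.*

*Proof.* Put $v_t=\eta w_t$ and $e_t=1-y_t\pi_t\in[0,2]$, so that $e_t/2$ is the conditional probability of a mistake. Averaging over $U_t$ alone gives $\mathbb E(y_t-\hat y_t)=y_te_t$ and $\mathbb E(y_t-\hat y_t)^2=2e_t$. So for any $u$ that does not depend on this unit's prompts,
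$$\mathbb E_{U_t}\|v_{t+1}-u\|^2-\|v_t-u\|^2\le2\eta e_t\,(y_tv_t\cdot\phi_t-y_tu\cdot\phi_t+\eta).$$
Either $e_t=0$, or $y_tv_t\cdot\phi_t\le y_t\pi_t=1-e_t$. Summing over $t$ therefore yields
$$\mathbb E\sum_te_t(e_t-1-\eta+y_tu\cdot\phi_t)\le\frac{\mathbb E\|u\|^2}{2\eta}. \tag{6}$$
With $u$ from Lemma 1, this becomes
$$\mathbb E\sum_te_t(e_t-1-\eta+y_tP(z_t))\le\frac{\kappa\|P\|^2}{2\eta}+2\|P\|. \tag{7}$$

For $e\in[0,2]$ and any real $a$, we have $e(e-2+3a)\ge e-6(1-a)_+$. Part (c) follows by applying (6) to $3u$. Part (a) follows by applying (7) to $3P$ and using $3\|P\|\le\frac34\kappa\|P\|^2+1$.

For (b), let $a_t=1-y_tP(z_t)$. Then $e_t^2=(y_t-\pi_t)^2$, $a_t^2=(y_t-P(z_t))^2$, and $2e_t(e_t-a_t)\ge e_t^2-a_t^2$. By (7),
$$\mathbb E\sum_t(e_t^2-a_t^2)\le\kappa\|P\|^2/\eta+4\|P\|+4\eta T.$$
Finally, $4\|P\|\le4\|P\|^2/\eta+\eta$. $\blacksquare$

### Proof of Theorem 1

We show that the true run equals the ideal run with probability at least $1-\delta$. By induction on time, it suffices to show that each cap forced in the ideal run consists of the neurons with the largest synaptic input.

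**Disjointness.** By symmetry, the first responses of an area to $N^+$ and $N^-$ are uniformly random $k$-sets. They use different synapses, so they are independent. The probability that they intersect in some area is at most $2qk^2/n\le2q/\Lambda$. Assume that they do not.

**Mixing areas.** Within a trial, a mixing area receives the same presynaptic set each time it is read. Its first firing multiplies the inputs of the winners by $\lambda$, and leaves all other inputs unchanged. The cap therefore repeats, provided that the winners' inputs are positive. This can fail only if at least half of the area has input zero, which by Markov's inequality has probability at most $2e^{-kp}$. Over all mixing areas and trials, the failure probability is at most $1/\Lambda$.

**Concentration.** Consider a neuron $i$ in a decision or holding area. Define the *nominal weight* from $j$ to $i$ as $\lambda$ raised to the number of times $j$ has fired just before $i$ in the ideal run, whether or not the synapse exists. The *nominal input* of $i$ is the sum of these weights over all firing neurons in its own area and in the populations that project to it. After priming, nominal weights are at most $22\cdot5^2\cdot11^2$, and by (4) they remain $O(1)$.

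The firing neurons form at most three groups, each of size at most $K$. There are two kinds of group.

- A name, an assembly, or a whole population $Q^s$ has a common nominal weight to $i$. Only the number of its synapses to $i$ matters, and this number is binomial. Here we use that the assemblies are determined by synapses out of the names, and so are independent of the synapses out of their own neurons.
- A source set or a prompt may have unequal nominal weights. Its synapses to $i$ are independent of the firing pattern of the ideal run. Given that pattern, its contribution is a sum of independent, bounded, weighted Bernoulli variables.

By Bernstein's inequality, each contribution is within $O(\sqrt{Kp\ln(n\Lambda)})$ of $p$ times its nominal value, except with probability $(n\Lambda)^{-2}$. This error term also absorbs the absence of self-loops. There are at most $2nq(8+2\tau)\le n\Lambda$ such events. So by (1), except with probability $1/\Lambda$, at every step and for every $i$,
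$$\frac{\text{synaptic input of }i}{p}=\text{nominal input of }i+O(\beta K/\Lambda). \tag{8}$$
The error is $O(k/\Lambda^2)$, which is less than $k/10$.

**Steps with a large gap.** Define the *excess* of $i$ as its nominal input minus the number of terms in that sum. The number of terms is the same throughout an area, so it suffices to compare excesses. Neurons outside the two assemblies never fire, and have excess zero. By (4) and (1), the source contributes at most $2\beta\tau K\le k/10$ to any excess.

- *Priming.* In lesson 1, all inputs are positive by (8), and only the winners' inputs grow, so the cap repeats. In lessons 2–5, the intended assembly has excess at least $19k$, and every other neuron has excess zero.
- *Decision area, steps 3–7.* If $A^s$ has just fired, then $A^{-s}$ has excess at least $9k$. The excess of $A^s$ comes only from the prompt and the source, and is at most $5k$.
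- *Decision area, step 9.* The area has just been at rest. The assembly $A^y$ has excess at least $19k$, and $A^{-y}$ has excess at most $k/10$.
- *Holding area, step 3.* The assembly $H^{\hat y}$ has excess at least $3k$. By (4), $H^{-\hat y}$ has excess at most $k/10$.
- *Holding area, later steps.* The two excesses are at least $9k$ and at most $5k$, respectively.

In each case, (8) shows that the forced cap is the true one.

**The guess.** It remains to treat step 2 of trial $t$. Since $\eta\ge1/T$, condition (1) gives $1\le J_0\le k/10$. The prompt thus contains at least $k/3$ neurons from each of $Q^+$ and $Q^-$. Both assemblies have excess at least $k$, so both beat all other neurons.

Let $\Delta$ be the nominal input of a neuron of $A^+$ minus that of a neuron of $A^-$. We compute the two contributions to $\Delta$.

For a source neuron $j$, let $c_j^\pm$ count its potentiations toward $A^\pm$ so far. Each earlier trial $t'$ with $j\in X_{t'}$ added $y_{t'}-\hat y_{t'}$ to $c_j^+-c_j^-$. Hence
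$$\sum_{j\in X_t}(c_j^+-c_j^-)=K\,w_t\cdot\phi_t.$$
For $a\ge b$ we have $\lambda^a-\lambda^b=\beta\sum_{i=b}^{a-1}\lambda^i$. By (4) and $|c_j^+-c_j^-|\le2T$, the source contributes
$$\sum_{j\in X_t}\big(\lambda^{c_j^+}-\lambda^{c_j^-}\big)=\beta K\big(w_t\cdot\phi_t+O(\beta T\tau)\big)=\beta K\big(w_t\cdot\phi_t+O(1/\Lambda)\big).$$

Each earlier prompt was potentiated exactly once toward each assembly. So a neuron of $Q^s$ that has been in $a$ earlier prompts contributes $s(W-1)\lambda^a$ when it fires. Neurons with index at most $k/2-J_0-1$ are in every prompt, and their contributions cancel between $Q^+$ and $Q^-$. The remaining $O(J_0)$ neurons of the prompt have $\lambda^a=1+O(\Lambda^{-2})$. The prompt therefore contributes
$$(W-1)\big(2J+O(J_0\Lambda^{-2})\big)=\frac{\beta K}\eta\big(U_t+O(1/\Lambda)\big),$$
where the rounding of $J$ is absorbed because $\beta K\ge\Lambda$.

Adding the two contributions,
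$$\Delta=\frac{\beta K}\eta\big(\eta\,w_t\cdot\phi_t+U_t+O(1/\Lambda)\big).$$
By (8), every neuron of $A^{\hat y_t}$ beats every neuron of $A^{-\hat y_t}$, unless $|\eta w_t\cdot\phi_t+U_t|=O(1/\Lambda)$. In the ideal run, $U_t$ is uniform and independent of $w_t$ and $\phi_t$, so this exception has probability $O(1/\Lambda)$.

Summing over units and trials, the total failure probability is $O(qT/\Lambda)$, which is at most $\delta$ when $C_0$ is large. $\blacksquare$

### Proofs of Theorems 2 and 3

The true and ideal runs agree with probability at least $1-\delta$. This has two consequences, which we also use below.

- The expected number of mistakes of a unit differs by at most $\delta T$ between the two runs.
- The two mean guesses on a trial differ by at most $2\delta$ in expectation. Their expected squared distances to any $[-1,1]$-valued variable therefore differ by at most $8\delta$.

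Theorem 2 now follows from Lemma 2(c), and Theorem 3 from Lemma 2(a) and (b). $\blacksquare$

### Proof of Remark 2

Take an even integer $\Lambda\ge\max(C_0T/\delta,1/p,1/\beta)$, and set $\rho=\lceil\beta\Lambda^3\rceil$, $k=\Lambda^{10}$ and $n=\Lambda^{21}$. Then $\beta'=\beta/\rho$ satisfies (1) with $K=k$. Use $\beta'$ in the definition of $J_0$, and give lesson 2 separately for each of the $\rho$ copies of $Q^s$. The guesses of the ideal run do not depend on which copies fire.

Suppose that an original neuron has fired $c\le4T$ times just before $A^s$. The copy that fires now took part in $Z\sim\operatorname{Bin}(c,1/\rho)$ of these firings, and $\mathbb E\lambda^Z=(1+\beta')^c$.

Also, $\Pr(Z\ge a)\le(4T/\rho)^a\le(2\Lambda)^{-a}$. So, except with probability $1/\Lambda$, no firing copy ever has $Z\ge12$. Truncating $Z$ at 12 changes each expected input by at most 1. The truncated terms are bounded, and are independent across original neurons. Bernstein's inequality therefore gives (8) for the source and the prompt, with their nominal weights growing at rate $\beta'$ during the trials.

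The recurrent and name weights grow faster than before. However, they only ever excite the intended winner, so their growth widens the gaps used above. The rest of the proofs of Theorems 1 and 2 is unchanged. $\blacksquare$

### Proof of Theorem 4

Encode each input bit by two populations of $k$ neurons, one for each value. Each level has one mixing area with $D=r$, which receives the example and all holding areas of the previous level. Each unit is given the value of its own concept as its label. Thus $k\le m\le(d+c)k$.

In the ideal run, each input bit and each guess of the previous level is a linear function of $z_t$: the activity of one population minus that of the other, divided by $k$. Its squared norm is $2m/k\le2(d+c)$.

Let $M_\ell$ be the largest expected number of mistakes of a level-$\ell$ unit whose concept has depth at most $\ell$, with $M_0=0$. For such a unit, take the Fourier expansion of the concept's defining function, and substitute these linear functions for its arguments. The resulting polynomial $P$ has degree at most $r$, and $\|P\|^2\le(8(d+c))^r$.

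We always have $P(z_t)=\pm1$. Moreover, $P(z_t)=y_t$ unless one of at most $r$ concepts of depth at most $\ell-1$ was guessed wrongly on level $\ell-1$. Lemma 2(a) gives
$$M_\ell\le\big(2^{17}(d+c)\big)^r+6rM_{\ell-1}.$$
Solving the recursion, and adding $\delta T$ for the true run, proves the theorem. $\blacksquare$

### Proof of Theorem 5

**Part (a).** Write $x_1,\dots,x_r$ for the relevant coordinates in the revealing order, and let $f_\ell=\mathbb E[f\mid x_1,\dots,x_\ell]$. Below, $C'$ denotes constants that depend only on $f$ and $\mathcal D$.

*The features.* We claim that $f_1,\dots,f_\ell$ determine the restricted function $f(x_1,\dots,x_\ell,\cdot)$. Suppose that the restriction after $\ell-1$ variables is known. Its two further restrictions either coincide or have different means, and in the second case $f_\ell$ tells them apart. The claim follows by induction.

Consequently, $f_\ell$ is determined by $f_1,\dots,f_{\ell-1}$ and $x_\ell$. The vector $(f_1,\dots,f_{\ell-1})$ takes at most $2^{\ell-1}$ values. Interpolation gives polynomials $F_\ell,G_\ell$ of degree less than $2^{\ell-1}$ with
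$$f_\ell=F_\ell(f_1,\dots,f_{\ell-1})+x_\ell\,G_\ell(f_1,\dots,f_{\ell-1}). \tag{9}$$

*The network.* For a constant $C_1$ to be chosen, set
$$R=\lceil r^r\ln(16/\varepsilon)\rceil,\quad b=\lceil C_1/\varepsilon\rceil,\quad\eta=\varepsilon/C_1,\quad T=\lceil(d+R)/\eta^2\rceil,\quad D=2^r,\quad\delta=\varepsilon/32.$$
Encode each input bit by two populations of $\nu=\lceil bk/d\rceil$ neurons.

The network has $R$ columns of $r$ levels each. Every column independently colors the $d$ coordinates with $r$ colors, uniformly at random. Level $\ell$ of a column has $b$ units and one mixing area. That area receives the coordinates of color $\ell$, all lower holding areas of the column, and $k$ sensory neurons that are always on.

Above the columns are one more mixing area and one unit. This mixing area receives the level-$r$ holding areas of all columns. Every unit is given the label $y$.

Take the smallest admissible even $\Lambda$, with the parameter values listed after (2). Then $d\le k$. Inside a column, $k\le m\le(r+2)bk$, and at the top, $m=Rbk$. So (1) and (2) hold, and the number of neurons is as claimed.

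Call a column *good* if it gives $x_\ell$ the color $\ell$ for every $\ell$. The probability that no column is good is at most $(1-r^{-r})^R\le\varepsilon/16$. This event contributes at most $\varepsilon/4$ to the error. Now fix the colorings and a good column, and consider the ideal run.

*One level.* Let $h_\ell$ be the average of the $b$ guesses on level $\ell$ of this column. Suppressing the trial index, define
$$E_\ell=\frac1T\sum_t\mathbb E(h_\ell-f_\ell)^2.$$

For the mixing area of level $\ell$, each $h_i$ with $i<\ell$ is a linear function of the input, with squared norm $2m/(bk)\le2(r+2)$. The bit $x_\ell$ is also linear, with squared norm $2m/\nu\le2(r+2)d$. Hence
$$P=F_\ell(h_1,\dots,h_{\ell-1})+x_\ell\,G_\ell(h_1,\dots,h_{\ell-1})$$
has degree at most $D$ and satisfies $\|P\|^2\le C'd$. The polynomials $F_\ell$ and $G_\ell$ are Lipschitz on $[-1,1]^{\ell-1}$, so (9) gives
$$(P-f_\ell)^2\le C'\sum_{i<\ell}(h_i-f_i)^2. \tag{10}$$

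Fix a unit of this level. Condition on the graph, the prompts, the tie-breaking, all earlier examples and labels, and the current coordinates of colors at most $\ell$. This determines both $\pi_t$ and $P$. Because the coordinates are independent and the column is good, the conditional mean of $y_t$ is $f_\ell$. Therefore
$$\mathbb E(y_t-\pi_t)^2-\mathbb E(y_t-P)^2=\mathbb E(\pi_t-f_\ell)^2-\mathbb E(P-f_\ell)^2.$$
Combining this with Lemma 2(b), (10) and $d/(\eta T)\le\eta$, we obtain
$$\frac1T\sum_t\mathbb E(\pi_t-f_\ell)^2\le C'\sum_{i<\ell}E_i+C'\eta.$$

Given everything except their own current prompts, the $b$ guesses are independent, each with its own mean guess as expectation. Their average has conditional variance at most $1/b\le\eta$. By convexity,
$$E_\ell\le C'\sum_{i<\ell}E_i+C'\eta.$$
Induction on $\ell$ gives $E_r\le C'\eta$.

*The top unit.* For the top mixing area, take $P=h_r$, which has squared norm $2R$. Repeat the argument above, now conditioning on all the current coordinates. Since $f_r=f$ and $R/(\eta T)\le\eta$, the top unit has average error at most $C'\eta$. Choose $C_1$ so that this is at most $\varepsilon/2$. Passing to the true run adds at most $8\delta=\varepsilon/4$, so the total error is at most $\varepsilon$.

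**Part (b).** For a merged staircase $\sum_I\alpha_I\prod_{i\in I}x_i$, order the variables by first appearance, with unused variables last. For a used variable $\ell$, the means of the two restrictions differ by
$$2\sum_{I:\ \ell\in I\subseteq[\ell]}\alpha_I\prod_{i\in I\setminus\{\ell\}}a_i.$$
The sum includes the monomial in which $\ell$ first appears, so it is a nonzero linear form in $\alpha$. There are finitely many such forms, and for almost every $\alpha$ none of them vanishes. For an unused variable, the two restrictions are identical.

For a monotone function, one restriction dominates the other pointwise. Since $\mathcal D$ has full support, equal means force them to be identical.

For an arbitrary function, the difference between the means of two distinct restrictions is a nonzero multilinear polynomial in the biases of $\mathcal D$. It vanishes only on a set of measure zero.

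**Part (c).** For the stated $f$, the two means always differ by $\pm2/r$, so $f$ is revealing.

The lower bound is a standard dimension argument (Kamath et al., 2020; Abbe et al., 2022). The method's output lies in a space $V$ of dimension at most $\frac12\binom dr$ that is independent of $S$. For a kernel method, $V$ is the span of the kernel functions centered at the examples.

Let $V'$ be the projection of $V$ onto the span of the degree-$r$ monomials. The projection of the target onto that span is $\frac1r\prod_{i\in S}x_i$. These $\binom dr$ monomials are orthonormal, so the squared lengths of their projections onto $V'$ sum to $\dim V'\le\frac12\binom dr$. On average over $S$, the squared distance from the target to $V$ is therefore at least $1/(2r^2)$. $\blacksquare$
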